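# How many temperatures does a replica gas need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica gas identities estimate absolute partition functions from whole configurations and formally require no overlap between temperatures. Here we ask whether they, or any other analysis, can manage with fewer temperatures than ratio methods. For $N$ spins with energies between $0$ and $N$, sampled exactly at $K$ temperatures, polynomially many samples give $\ln Z$ with an error of order $N/K$ on a fixed ladder and $N/K^{3/2}$ on an adaptive one. If the energy can only be evaluated pointwise, we prove that these worst-case errors persist up to $e^{cN/K}$ and $e^{cN/K^2}$ samples, respectively, provided that the exponent exceeds a constant times $\ln N$. Under a standard cryptographic assumption (SXDH), they also persist, within a factor $N^\delta$, for every polynomial-time estimator that is handed the Hamiltonian. This holds for nearest-neighbor 2D Ising models with couplings and fields up to $N^\delta$, for any small $\delta>0$, whenever $N/K$ or $N/K^2$, respectively, is at least $N^\delta$. The best adaptive error thus declines to about $N^{1/4}$ as $K$ approaches $\sqrt N$, and then drops abruptly to any inverse power of $N$.

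---

A free energy is usually assembled from ratios between neighboring ensembles [1], and each ensemble must be equilibrated separately. The number of temperatures is therefore a basic cost of the calculation. Štefankovič, Vempala, and Vigoda [2] showed that, up to logarithms, $\sqrt N$ adaptively placed temperatures suffice to make neighbors overlap in a system of size $N$, whereas a ladder fixed in advance needs $N$.

The total number of samples needed is also well understood [3], most recently through the matching bounds of Guo et al. [4]. The lower bounds in this literature, however, either require overlap from the outset, or count samples while concealing everything about a configuration except its energy.

The replica gas identities of Adib [5], whose weights were optimized by Minh [6], fall outside both restrictions. For replicas with unnormalized densities $\pi_k$, normalized transition functions $T_k$, and weights $\alpha_k(x',x)$, the target integral is
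$$
Z_t=\frac{\sum_{k\ne t}\langle\alpha_k\,\pi_t(x')\rangle_{\pi_k,T_k}}{\sum_{k\ne t}\langle\alpha_k\,T_k(x'|x)\rangle_{\pi_k,\pi_t}},\tag{1}
$$
where the subscripts give the distributions of $x$ and $x'$. This expression compares whole configurations, evaluates the energy at new ones, and is exact with only two temperatures. Both authors suggest that a better transition function might cure its slow convergence. It is natural to ask how many temperatures could be saved by the best transition functions and weights, including those tailored to the Hamiltonian. We show that in the worst case the exponents are exactly those of methods that use energies alone.

Our systems have configurations $x\in\{0,1\}^N$ and energies $0\le E(x)\le N$. We write
$$
Z(\beta)=\sum_x e^{-\beta E(x)},\qquad \zeta=\ln Z(1).
$$
An *estimator* may draw exact, independent equilibrium configurations at up to $K$ inverse temperatures $\beta\ge0$ of its choice, where $5\le K\le N$. It may also evaluate $E$ anywhere and use random numbers. Its *cost* is the total number of draws and evaluations. Its ladder is *fixed* if all temperatures are chosen before the first draw, and *adaptive* otherwise. It has *error* $\eta$ on a class of systems if its output satisfies $|\bar\zeta-\zeta|\le\eta$ with probability at least $2/3$ on each of them. Every implementation of Eq. (1) on a temperature ladder is such an estimator.

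Two scales govern the answer:

| Ladder | Error scale $\mathcal E$ | Cost exponent $\Delta$ |
|---|---|---|
| fixed | $N/K$ | $N/K$ |
| adaptive | $N/K^{3/2}$ | $N/K^2$ |

We shall prove the following for either kind of ladder, with absolute constants $c,C>0$.

**(I)** *Error $C\mathcal E$ is attainable in polynomial time. Any error $\epsilon\in(0,1)$ is attainable in time $\mathrm{poly}(N/\epsilon)\,e^{C\Delta}$. Only the sampled energies are used, and the adaptive ladder is chosen in two rounds.*

**(II)** *Let $N$ be large and $\Delta\ge C\ln N$. An estimator that learns about $E$ only through draws and evaluations, at cost at most $e^{c\Delta}$, cannot have error $c\mathcal E$ on all systems. Its computing time is unrestricted.*

**(III)** *Assume SXDH, as stated below. Fix $0<\delta<1$, and let $K=K(N)$ satisfy $\Delta\ge N^\delta$. Consider nearest-neighbor Ising models on the $\sqrt N\times\sqrt N$ square lattice with $0\le E\le N$ and site-dependent couplings and fields of magnitude at most $N^\delta$. No polynomial-time estimator has error $N^{-\delta}\mathcal E$ on these models for all large $N$, even when it is given the Hamiltonian.*

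Statement (I) combines known ideas. In particular, the powers $K^{-1}$ and $K^{-3/2}$ are those found by Novak [7] for integrating a monotone function from its values, and our final counting arguments follow his. The new statements are (II) and, above all, (III), where the estimator has enough information to determine $\zeta$ without sampling at all. Cryptography has previously been used to show that a model and samples from it need not yield *further samples* [8]. Here we must instead hide an entropy while supplying correct samples at every temperature the estimator might request.

We begin the proof of (I) with two temperatures, $\beta<\beta'$. The mean energy $U(\beta)=\langle E\rangle_\beta=-\partial_\beta\ln Z$ is nonincreasing and lies in $[0,N]$. Call $a=(\beta'-\beta)[U(\beta)-U(\beta')]$ the *area* of the cell $[\beta,\beta']$. With $\gamma=(\beta'-\beta)/2$, a special case of Bennett's identity [1], analyzed by Huber [9], is
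$$
\frac{Z(\beta')}{Z(\beta)}=\frac{\langle e^{-\gamma E}\rangle_\beta}{\langle e^{\gamma E}\rangle_{\beta'}}.\tag{2}
$$
For each observable, the second moment divided by the squared mean is
$$
\frac{Z(\beta)Z(\beta')}{Z(\beta+\gamma)^2}=\exp\left(\int_\beta^{\beta+\gamma}U-\int_{\beta+\gamma}^{\beta'}U\right)\le e^{a/2}.
$$
Suppose that $[0,1]$ is divided into at most $N$ cells, each of area at most $a$. Since $Z(0)=2^N$, Chebyshev's inequality shows that $\mathrm{poly}(N/\epsilon)\,e^{a/2}$ draws at the endpoints give error $\epsilon$, with failure probability at most $1/100$.

For $K$ temperatures, put $k=\lfloor K/5\rfloor$ and start with the ladder $i/k$, $i=0,\dots,k$. By Hoeffding's inequality, polynomially many draws give sample means $\bar U_i$ that are all within $1/N$ of $U(i/k)$, except with probability $1/100$. A Riemann sum for
$$
\zeta=N\ln2-\int_0^1U(\beta)\,d\beta\tag{3}
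$$
then errs by at most $N/k+1/N$. Each cell has area at most $N/k$, so Eq. (2) supplies the other claim for a fixed ladder.

For the second round, let $d_i=\bar U_{i-1}-\bar U_i+2/N$. When the sample means are accurate, $d_i$ bounds the drop of $U$ across cell $i$; we abandon the run if any $d_i$ is negative. Divide cell $i$ into $\lfloor kd_i/N\rfloor+1$ equal parts. Since $\sum_i d_i\le2N$, there are at most $3k$ parts. The areas of the parts of any one cell sum to at most $N/k^2$, so sampling at their endpoints gives the second adaptive claim.

For the first, sample instead at one uniformly random temperature in each part, and weight its mean energy by the width of the part. With exact mean energies, this estimate of the integral in Eq. (3) is unbiased. Its variance is at most the sum of the squared areas, which is at most $k(N/k^2)^2$. Sample means add only $1/N$ to the error, and Chebyshev's inequality gives error $O(N/k^{3/2})$. At most $4k+1\le K$ temperatures are used, which proves (I).

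Both lower bounds finish in the same way, so we give that step first. We shall hide integers $j_1,\dots,j_M\in\{0,\dots,S\}$ in the system, so that $\zeta$ is within $o(1)$ of
$$
\zeta^*=\zeta_0+D\sum_{i=1}^M j_i\tag{4}
$$
for known $\zeta_0$ and $D$. We then replace the estimator's data by the output of a simulator, which consults the $j_i$ only when it is asked for a draw. Two situations arise.

(a) *Adaptive ladder.* Here $M=100K$, and the $j_i$ are independently $0$ or $S$ with equal probability. There are disjoint windows $W_i$ such that $j_i$ is consulted only for $\beta\in W_i$.

Condition on all other randomness and on the at most $K$ values consulted. The output is then determined, while at least $99K$ of the $j_i$ remain independent and fair. A sum of $M'$ fair bits takes no value with probability above $1/\sqrt{M'}$. Hence
$$
\Pr\left(|\bar\zeta-\zeta^*|\le\tfrac12DS\sqrt K\right)\le\frac{\sqrt K+1}{\sqrt{99K}}<\frac14.\tag{5}
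$$

(b) *Fixed ladder.* Here $M=1$, and $j=j_1$ is uniform on $\{0,\dots,S\}$. For each $\beta$, this range splits into at most five intervals, on each of which the simulator behaves identically.

Conditioning on all other randomness determines the ladder. The output is then constant on each of at most $4K+1$ intervals of $j$, so
$$
\Pr\left(|\bar\zeta-\zeta^*|\le\eta\right)\le\frac{(4K+1)(2\eta/D+1)}{S+1}.\tag{6}
$$

To prove (II), take $M$ independent components of $\ell=\lfloor N/M\rfloor$ spins each, and leave any remaining spins free. Component $i$ has energy $0$ on a uniformly random set $A_i$ of $\lceil2^\ell/(1+e^{\ell\theta_i})\rceil$ strings, and energy $\ell$ elsewhere. Here $\theta_i\in[1/4,1/2]$, so $|A_i|\ge e^{\ell/6}/2$. Random sets are the usual hard examples for estimating a size from samples and queries [10].

At inverse temperature $\beta$, the odds that component $i$ lies in $A_i$ are $e^{\ell(\beta-\theta_i)}[1+O(e^{-\ell/6})]$. It thus has a sharp transition at $\theta_i$, and it contributes $\ell\ln2-\ell\theta_i+O(e^{-\ell/6})$ to $\zeta$. Set $w=1/(1200K)$ and $D=\ell w$, and choose
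$$
\begin{aligned}
\text{(a)}&\quad S=1,&&\theta_i=\tfrac14+(3i-1-j_i)w,\qquad W_i=\left(\tfrac14+(3i-3)w,\ \tfrac14+3iw\right),\\
\text{(b)}&\quad S=100K,&&\theta_1=\tfrac12-jw.
\end{aligned}
$$
In both cases $D$ is within constant factors of $\Delta$. For large enough $C$ we have $D\ge6\ln N$, and $\zeta=\zeta^*+o(1)$.

The simulator answers a draw by producing a uniformly random string for each component and labeling it low or high. The label is low if $\beta\ge\theta_i+w$ and high if $\beta\le\theta_i-w$. Otherwise it is drawn with the true odds. In an evaluation, a string has energy $0$ only if it was previously labeled low. This simulator satisfies (a) or (b); for the latter, note that at most two values of $j$ have $|\beta-\theta_1|<w$.

We compare it with the real system one step at a time, for an estimator of cost $Q\le e^{D/3}$. We may reveal the energy of each component separately. Given the $\theta_i$ and the history, each $A_i$ is uniform among the sets of its size that agree with the at most $Q$ labels revealed. There are three possible discrepancies in a component:

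- A newly evaluated string lies in $A_i$. This has probability $O(e^{-\ell/4})$.
- A drawn string repeats an earlier one. In either experiment this has probability at most $Q/|A_i|=O(Qe^{-\ell/6})$. Otherwise the string is uniform among the unseen ones.
- A label is rounded the wrong way. This has probability $O(e^{-D})$.

The two experiments therefore differ in total variation by $O(MQ^2e^{-D})=O(1/N)$. Equation (5) now excludes error $D\sqrt K/3$ for an adaptive ladder. Equation (6), with $\eta=D/2$, excludes error $D/3$ for a fixed one. This proves (II).

We now turn to the 2D Ising model. A random set cannot be written into a short Hamiltonian, so we need an explicit set that is easy to recognize and to sample but whose size is hidden.

The *symmetric external Diffie–Hellman* (SXDH) assumption [11] provides one. It asserts that for each $n$ there are cyclic groups $G_1,G_2,G_T$ of prime order $q\ge2^n$, with a nondegenerate bilinear map $G_1\times G_2\to G_T$, having two properties. First, elements have unique encodings, and membership, multiplication, and the bilinear map are computed by circuits of size polynomial in $n$. Second, write $[a]_i=g_i^a$ for a generator $g_i$ of $G_i$. For $i=1,2$ and uniform $a,b,y\in\mathbb F_q$, no polynomial-size circuit distinguishes $([a]_i,[b]_i,[ab]_i)$ from $([a]_i,[b]_i,[y]_i)$ with more than negligible advantage. *Negligible* means smaller than every inverse power of $n$.

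We use the subspace-hiding technique of pairing-based cryptography [11]. For uniform $a_1,\dots,a_5\in\mathbb F_q$, define
$$
\begin{aligned}
u&=(a_1,a_2,-1),& u'&=a_4u+\rho\,(a_3,-1,0),\\
v&=(1,a_3,a_1+a_2a_3),& v'&=a_5v+\sigma\,(0,1,a_2).
\end{aligned}
$$
A *key* is $\kappa=([u]_1,[u']_1,[v]_2,[v']_2)$, with brackets acting on each coordinate. Its set is
$$
A_\kappa=\{[z]_2:\ z\in\mathbb F_q^3,\ u\cdot z=u'\cdot z=0\}.
$$
The bilinear map tests membership in $A_\kappa$. A key has *type 0* if $\sigma=0$ and $\rho$ is uniform and nonzero, and then $|A_\kappa|=q$. It has *type 1* if $\rho=0$ and $\sigma$ is uniform and nonzero, and then $|A_\kappa|=q^2$. For either type, $v$ and $v'$ span the solutions. A random linear combination, computed from the key, therefore samples $A_\kappa$ uniformly without knowledge of the type.

The two types are indistinguishable by polynomial-size circuits, because each is indistinguishable from the case $\rho=\sigma=0$. For type 1, suppose we are given $[a_3]_2,[a_5]_2,[y]_2$, where $y=a_3a_5+\sigma$. We choose $a_1,a_2,a_4$ and form the key using $v'=(a_5,y,a_1a_5+a_2y)$. For type 0, suppose we are given $[a_2]_1,[a_4]_1,[y]_1$, where $y=a_2a_4-\rho$. We choose uniform $a_3,a_5,b$, implicitly set $a_1=b-a_2a_3$, and use
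$$
u=(b-a_2a_3,\,a_2,\,-1),\qquad u'=(a_4b-a_3y,\,y,\,-a_4),\qquad v=(1,a_3,b),\qquad v'=a_5v.
$$
In both cases every entry is affine in the unknown exponents, so the key can be computed. A circuit that detected $\sigma\neq0$ or $\rho\ne0$ would contradict SXDH.

Next we write the membership test into a patch of the lattice, by the standard ground-state construction [12]. Take a circuit of AND and NOT gates whose inputs are a key and an $\ell$-bit string, where $\ell$ now denotes the encoding length of $G_2^3$. Its output $o$ is $1$ exactly when the string lies in $A_\kappa$. Since the key is an input, the circuit itself does not depend on it. We may assume that the circuit is planar, because each crossing can be replaced by a planar circuit of constant size [13].

Give each input, each gate terminal, and each branching of a wire its own binary variable. The penalties
$$
(x-z)^2,\qquad(x+z-1)^2,\qquad xy-2xz-2yz+3z
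$$
enforce a wire, a NOT gate, and an AND gate, respectively. Each is $0$ when $z$ is correct and at least $1$ otherwise. Their interaction graph is planar.

Every planar graph has a drawing on a grid of linear side in which vertices are disjoint horizontal segments, edges are nonoverlapping vertical segments that cross no vertex, and a prescribed vertex is lowest [14]. We make $o$ lowest. Each variable then becomes a tree of lattice spins, consisting of its segment and the interiors of its upward edges. We bind each tree with wire penalties whose integer weight exceeds the sum of all the original absolute coefficients, and pin unused spins by unit fields.

The result is a nearest-neighbor energy $H$ on a rectangular patch. It vanishes on exactly one easily computed configuration for each input, and is at least $1$ elsewhere. We represent each input bit by one spin of its tree, and $o$ by a spin on the bottom row. Let the integer $P\ge n$, polynomial in $n$, bound both the number of spins and the sum of the absolute coefficients of $H$.

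A patch with key $\kappa$, attached to a spin $s$ directly below $o$, is given the energy
$$
B_\kappa(x;s)=P^4H(x)+4P\,\|x_{\rm key}-\kappa\|+4P\,s(1-o),\tag{7}
$$
where $\|\cdot\|$ counts mismatches. Thus $s=1$ switches on the requirement that the string belong to $A_\kappa$.

We assemble the patches on an $L\times L$ lattice with $L=P^{\lceil5/\delta\rceil}$. Then $N=L^2$ is polynomial in $n$, and $N^\delta\ge P^{10}$. With $M$ as in (a) or (b), set
$$
S=\left\lfloor\frac{N}{P^8M^2}\right\rfloor,\qquad r=8P^3M,\qquad m=rS.
$$
The hypothesis $\Delta\ge N^\delta$ ensures that $S\to\infty$.

A *backbone* of spins $s_t$ winds back and forth across the lattice, in rows $P+2$ apart that are joined at alternate edges. A backbone site is *active* if it lies in one of these rows and is not among the $P$ sites at either end. There are at least $N/(4P)$ active sites, and we use the first $Mm\le8N/P^5$. Each component is a consecutive stretch of backbone containing $m$ of them. Every active site has a side spin $b_t$ below it, and every $r$th one has a patch above it. These pieces do not overlap, and all remaining spins are free.

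Component $i$ has the energy
$$
P^4\sum_t(s_t-s_{t+1})^2+\sum_{t\ \rm active}\left[4s_tb_t+h_i(1-s_t)\right]+\sum_{\rm patches}B_\kappa(x;s_t),\qquad h_i=\frac34+\frac{i}{4M}.\tag{8}
$$
Its $S$ patches have independent keys, and patch $l$ has type $\lfloor lj_i/S\rfloor-\lfloor(l-1)j_i/S\rfloor$. Thus exactly $j_i$ patches have type 1, and they are evenly spread.

Every term in Eq. (8) is nonnegative. The total energy is at most $O(P^4Mm+P^5MS)=O(N/P)$, and each coupling and field is $O(P^5)$. For large $n$ the model therefore belongs to the class in (III); passing to $\pm1$ spins is an affine change of variables.

Summing over side spins and patches leaves a chain with weights proportional to
$$
\exp\Big[-\beta P^4\sum_t(s_t-s_{t+1})^2+\sum_t\phi_ts_t\Big].\tag{9}
$$
At an inactive site $\phi_t=0$. At an active site, $\phi_t$ contains the term $\beta[h_i-f(\beta)]$, where
$$
f(\beta)=-\frac1\beta\ln\frac{1+e^{-4\beta}}2 .
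$$
If the site carries a patch, $\phi_t$ also contains $\ln p$, where $p\le1$ is the ratio of the patch's partition functions for $s=1$ and $s=0$. By the power mean inequality $f$ is decreasing, and direct evaluation gives $f(1/2)>9/8$ and $f(1)<0.68$.

Now fix a polynomial-time estimator that makes at most $Q$ draws. We construct a polynomial-size simulator that takes the keys and the $j_i$, and answers a draw at any $\beta$ within total variation $1/(100Q)$. Arithmetic is carried to polynomially many bits, which introduces negligible error. There are three temperature ranges.

*High temperature, $\beta\le P^{-2}$.* For each multiple $\beta'$ of $P^{-5}$ in this range, the simulator holds a polynomially long list of independent patch configurations distributed in proportion to $e^{-\beta'P^4H}$. The lists may be hard to generate. They are independent of the keys and the $j_i$, however, so they can be built into a circuit.

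Let $\beta'$ be the largest grid point not exceeding $\beta$. Since $H\le P$ and the last two terms of Eq. (7) total at most $4P^2$, the weight $\exp[-\beta B_\kappa(x;s)+\beta'P^4H(x)]$ lies in $[e^{-5},1]$. Its sample means give every $\ln p$ to any inverse polynomial accuracy, with negligible failure probability. We sample Eq. (9) by transfer matrices and then sample the side spins. Each patch is filled in by rejection sampling with this weight, using fresh list entries and at most $n$ trials. No $j_i$ is consulted.

*Intermediate temperature, $P^{-2}<\beta<1/2$.* Here $\phi_t\le-\beta/8$ at every active site. Measure weights relative to the all-zero backbone. The all-one backbone has weight at most $e^{-\beta m/8}\le e^{-P}$. Backbones with a domain wall have total weight at most $2[(1+e^{-P^2})^N-1]$. Both are negligible, so we set every $s_t=0$, and the side spins are uniform.

Within a patch, configurations with $H>0$ have total weight at most $2^Pe^{-P^2}$, while some configuration has weight $1$. We may therefore restrict to $H=0$. The input string is then uniform, and each key spin independently differs from $\kappa$ with odds $e^{-4\beta P}$. The other spins follow by evaluating the circuit. Again no $j_i$ is consulted.

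*Low temperature, $\beta\ge1/2$.* Every nonzero value of $B_\kappa$ is at least $4P$, so the patch configurations of nonzero energy have total weight at most $2^Pe^{-2P}$. Discarding them is a negligible change. A patch then holds its correct key and a string that is uniform on $\{0,1\}^\ell$ if $s=0$, or on $A_\kappa$ if $s=1$. Hence $p=|A_\kappa|/2^\ell$, and the log odds of the all-one against the all-zero backbone are
$$
\Phi_i=m\beta\,[h_i-f(\beta)]-\left[S\ell\ln2-(S+j_i)\ln q\right].\tag{10}
$$
The second bracket lies in $[0,SP]$.

Domain walls are again negligible, because the types are evenly spread. A stretch with $\nu$ active sites carries a number of patches within $1$ of $\nu/r$, and a number of type 1 patches within $2$ of $\nu j_i/m$. The sum of $\phi_t$ over the stretch is therefore at most $\nu\Phi_i/m+3P$. A backbone with $g\ge1$ walls has at most $g$ runs of ones, so its weight is at most
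$$
\max(1,e^{\Phi_i})\,e^{-g(P^4/2-3P)}.
$$
There are at most $2N^g$ such backbones, and the sum over $g$ is a negligible fraction of $1+e^{\Phi_i}$.

The simulator accordingly chooses between the two constant backbones with log odds $\Phi_i$, which it rounds to $\pm\infty$ when $|\Phi_i|\ge n$. It then samples the side spins and patches, which requires the keys but not their types.

This simulator has the properties required in (a) and (b). The windows
$$
W_i=\{\beta\ge1/2:\ |f(\beta)-h_i|<1/(8M)\}
$$
are disjoint. For $\beta\ge1/2$ outside $W_i$, the first term of Eq. (10) has magnitude at least $m/(16M)=SP^3/2$. It then fixes the rounded value of $\Phi_i$, and $j_i$ need not be consulted. For (b), $\Phi_1$ increases with $j$ in steps of $\ln q\ge n\ln2$. At most three values of $j$ therefore escape rounding, which leaves at most five intervals.

At the target temperature, $\Phi_i\ge0.07m-SP\ge n$, so each backbone is all ones except with negligible probability. Component $i$ contributes $m\ln(1+e^{-4})+(S+j_i)\ln q$ to $\zeta$, up to a negligible correction. Thus $\zeta=\zeta^*+o(1)$, with $D=\ln q$ in Eq. (4).

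Suppose now that the estimator has error $N^{-\delta}\mathcal E$, a quantity that is at least $1$. Draw the $j_i$ as in (a) or (b), draw keys of the corresponding types, and hand the estimator the Hamiltonian. Answer its draws with the simulator. For large $n$, its output lies within $\eta=2N^{-\delta}\mathcal E$ of $\zeta^*$ with probability at least $0.65$.

Repeat the experiment with *every* key of type 0, while giving the simulator the same $j_i$ and scoring against the same $\zeta^*$. The success probability changes negligibly. Otherwise, replacing the at most $N$ keys one at a time would reveal a nonnegligible change at one of them. Fixing the stored lists and all other randomness by averaging would then give a polynomial-size circuit that distinguishes the two types.

In the repeated experiment the Hamiltonian is independent of the $j_i$, so Eqs. (5) and (6) apply. For an adaptive ladder, $\tfrac12DS\sqrt K$ is at least a constant times $\mathcal E/P^8$. This exceeds $\eta\le2\mathcal E/P^{10}$, so Eq. (5) bounds the success probability by $1/4$. For a fixed ladder, Eq. (6) bounds it by $O(N^{1-\delta}/S)=O(P^{-2})$. Either bound is a contradiction, which proves (III).

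These results concern the worst case. They leave room for the replica gas to do well when the relevant configurations are few and close together, as in the cold ferromagnet of Refs. [5, 6]. Our hard systems instead have sharp transitions, and their low-temperature phases retain a large entropy. The proof of (III) also uses couplings that grow as a small power of $N$; we have not established it for couplings bounded by a constant. Some computational assumption is unavoidable there, since if $\mathrm P=\mathrm{NP}$, $\zeta$ could be approximated from the Hamiltonian with no samples [15].

Within these limits, the hidden entropy of each component can be measured only by placing a temperature near its transition. Transition functions and weights can improve the analysis of a particular system, but they cannot change the worst-case exponents. One round of refining the temperature ladder does change them, and further rounds do not.

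## Acknowledgments

The question arose from the papers of Adib and Minh. The quadrature rates are due to Novak, the variance bound for Eq. (2) to Huber, and the methods for hiding subspaces and embedding circuits to the authors of Refs. [11–14].

---

[1] C. H. Bennett, J. Comput. Phys. **22**, 245 (1976).

[2] D. Štefankovič, S. Vempala, and E. Vigoda, J. ACM **56**(3), 18 (2009).

[3] V. Kolmogorov, arXiv:1608.04223; D. G. Harris and V. Kolmogorov, arXiv:2007.10824.

[4] H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang, *Optimal simulated annealing for partition function estimation*, arXiv:2609.20337.

[5] A. B. Adib, *Absolute Monte Carlo estimation of integrals and partition functions*, arXiv:1001.5249.

[6] D. D. L. Minh, *Optimized replica gas estimation of absolute integrals and partition functions*, arXiv:1002.0861.

[7] E. Novak, *Quadrature formulas for monotone functions*, Proc. Amer. Math. Soc. **115**, 59 (1992).

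[8] A. De, I. Diakonikolas, and R. A. Servedio, ECCC TR12-152; A. Risteski and T.-D. Vuong, arXiv:2605.24752.

[9] M. Huber, Ann. Appl. Probab. **25**, 974 (2015).

[10] R. Motwani, R. Panigrahy, and Y. Xu, *Estimating sum by weighted sampling*, ICALP (2007); S. Aaronson, ECCC TR18-137.

[11] J. Chen, H. W. Lim, S. Ling, H. Wang, and H. Wee, *Shorter IBE and signatures via asymmetric pairings*, Pairing (2012), building on the dual pairing vector spaces of T. Okamoto and K. Takashima, Pairing (2008).

[12] F. Barahona, J. Phys. A **15**, 3241 (1982); G. De las Cuevas and T. S. Cubitt, Science **351**, 1180 (2016).

[13] W. F. McColl, *Planar crossovers*, IEEE Trans. Comput. **C-30**, 223 (1981).

[14] R. Tamassia and I. G. Tollis, Discrete Comput. Geom. **1**, 321 (1986).

[15] L. Stockmeyer, *The complexity of approximate counting*, STOC (1983).
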